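# Two Measurements per Path: The Sample Complexity of Phaseless Decoding for Sparse Rayleigh Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam alignment can be formulated as the recovery of the magnitudes $|x|$ of a sparse beam-space channel from phaseless measurements $|Ax|$. This asks for only half of the real parameters of the channel. We determine whether it needs fewer measurements, for nonadaptive training and an on-grid Bernoulli–Gaussian channel with $N$ beams and $K$ paths on average. For every $\varepsilon>0$ there is a $\delta>0$ such that, if $1\le K\le\delta N$, any $(2-\varepsilon)K$ measurements leave a normalized mean squared error of at least $\delta$. This holds for every matrix and every decoder, even without noise and with the support revealed. Hence, when $K\to\infty$ and $K=o(N)$, the noiseless threshold for unconstrained matrices is $(2+o(1))K$, which already suffices for full phase retrieval. The sparsity condition cannot be dropped: if $K/N\to\kappa>0$, an unconstrained matrix with $(2+o(1))K/(1+\kappa)$ rows gives vanishing error.

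## I. Introduction

A millimeter wave (mmWave) link must find the directions and strengths of its propagation paths before it can use narrow beams. Carrier frequency offset corrupts the phase of the training signal, so it is desirable to do this from received magnitudes alone [1], [2].

Li, Fang, Duan, Chen and Li [1] formulated this task as *sparse encoding and phaseless decoding*: design $A$ and recover $z=|x|$ from $y=|Ax|$. They distinguished it from compressive phase retrieval partly because the phases of $x$ are not needed, and gave a scheme with $\mathcal O(K^2)$ measurements. Their formulation raises a basic question. The gains of $K$ paths have $2K$ real parameters, of which only $K$ are wanted. Can a training scheme avoid paying for the other $K$?

Counting parameters does not answer this. An exhaustive sweep spends one measurement on each beam and learns no phase at all. A compressive design can imitate it by using coefficients of very different sizes, so that each measurement is dominated by one path. We show that this does beat $2K$ when a fixed fraction of the beams is active.

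Our main result is that no nonadaptive design gains a constant factor when $K=o(N)$, the regime of interest for mmWave channels. For Bernoulli–Gaussian channels, any fixed rate below two measurements per path leaves an error floor that is independent of $N$, $K$ and the matrix. The proof shows that any saving must come from small groups of paths that are served by a few rows and are almost unconstrained by all other rows. In a sparse channel, many such groups compete for the same rows. Each collision produces a smaller group, which leads to a contradiction.

Section II gives the model and Section III reviews earlier work. Section IV describes two encoding schemes. Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. System Model

Each of the $N$ beams belongs to the support $S$ independently with probability $\kappa=K/N$. The entries $x_k$, $k\in S$, are independent $\mathcal{CN}(0,1)$ variables, and the other entries vanish. This is the simulation model of [1], except that the number of paths is random. The receiver observes
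$$y=|Ax|,\qquad A\in\mathbb C^{T\times N},$$
and forms an estimate $\hat z$ of $z=|x|$. We measure its quality by
$$\mathrm{NMSE}=\mathbb E\|\hat z-z\|_2^2/K .$$

With $R\le N$ radio frequency chains, [1] also requires each row of $A$ to have at most $R$ nonzero entries. We call this constraint C1, as they do. Our converse does not assume C1. It also covers noisy measurements $|Ax+w|$ with independent circularly symmetric noise entries, since these can be simulated from $y$. It covers random matrices independent of $x$ by conditioning.

## III. Review of Existing Solutions

Agile-Link [2] uses $\mathcal O(K\log N)$ measurements. PhaseCode [3] recovers almost all entries of $x$ from slightly more than $4K$. Generic matrices with $4K-2$ rows determine every $K$-sparse vector up to a global phase [4], [5].

For almost every vector in $\mathbb C^n$, $2n$ generic measurements suffice [6], [7], and Xu [7] recently proved that no smaller family works. Almost lossless recovery of random signals was studied by Wu and Verdú [8] for linear measurements and by Riegler and Tauböck [9] for real phaseless ones. These works concern the whole signal, so they give no lower bound for $|x|$. Truong and Scarlett [10] treat a partial recovery problem, namely support recovery, but with Gaussian matrices and noise. We know of no earlier converse for magnitude recovery with arbitrary matrices that goes beyond one measurement per path.

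Two known ideas guide our proof. The first is the count $2c-1$ for a rigid group of $c$ complex unknowns, which appears in Lovász's work on generic hyperplane sections [11] and in the formula for the amoeba dimension of a linear space [12]. The second is that phase-only measurements impose linear constraints [13]. These are exact statements about a fixed matrix, whereas we need estimates uniform over all matrices and dimensions.

## IV. Two Encoding Schemes

### A. Sparse Encoding

The *block scheme* divides the beams into $\lceil N/R\rceil$ nearly equal blocks. A block of size $b$ receives $2s+1$ generic rows supported on it, where $s$ is slightly larger than $\kappa b$. This scheme satisfies C1.

The *overlay scheme* sweeps the first $T$ beams and superimposes a weak generic code for the others:
$$y_r=\big|x_r+\eta\, g_r^{\mathsf T}x'\big|,\qquad x'=(x_{T+1},\dots,x_N),\qquad 0<\eta\ll1. \tag{1}$$

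### B. Phaseless Decoding

The block decoder searches each block for a consistent $s$-sparse vector. In the overlay scheme, a row with $x_r\ne0$ reveals $|x_r|$ almost exactly, and a row with $x_r=0$ is a phaseless measurement of $x'$. About $(1-\kappa)T$ rows are of the second kind. They suffice when $(1-\kappa)T>2\kappa(N-T)$, that is, when $T>2K/(1+\kappa)$.

### C. Discussions

The overlay scheme never learns the phases of the swept paths. A converse must therefore use both the randomness of the support and the smallness of $\kappa$. It must also allow arbitrarily ill-conditioned matrices. Both schemes serve only to locate the threshold, and we make no claim about their computational cost or robustness to noise.

## V. Theoretical Analysis

### A. Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. If $1\le K\le\delta N$ and $T\le(2-\varepsilon)K$, then every $A\in\mathbb C^{T\times N}$ and every decoder $\hat z(y,S)$ satisfy $\mathrm{NMSE}\ge\delta$.*

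*Proof.* See Appendix E. ∎

**Theorem 2.** *Fix $\varepsilon>0$ and let $K\to\infty$. In each of the following cases there are matrices and decoders $\hat z(y)$ with $\mathrm{NMSE}\to0$.*

*(a) $T\ge(2+\varepsilon)K$ and $RK/N\to\infty$. The matrices satisfy C1.*

*(b) $K/N\to\kappa_0\in(0,1]$ and $T\ge(2+\varepsilon)K/(1+\kappa_0)$. Constraint C1 is not imposed.*

*Proof.* See Appendix F. Part (a) is a standard dimension count in the manner of [6]. ∎

### B. Analysis of Sample Complexity

Let $K\to\infty$ and $K/N\to\kappa_0$. For unconstrained matrices, the two theorems show that *vanishing error with $\limsup T/K<2$ is possible if and only if $\kappa_0>0$.* If $\kappa_0=0$, the threshold is $(2+o(1))K$, and it is unchanged under C1 when $RK/N\to\infty$. With $R=N$, the block scheme recovers $x$ itself up to a global phase, with probability tending to one. Thus discarding the phases saves nothing to first order.

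Theorem 1 also applies to guarantees of the kind given in [1]. Suppose a randomized scheme recovers $|x|$ with vanishing relative error and probability tending to one, uniformly over vectors with at most $K$ nonzero entries. Apply it to our model with mean sparsity $(1-\varepsilon)K$, restrict its output to $S$, and clip the entries at a slowly growing level. The NMSE then vanishes. Hence $T\ge(2-o(1))K$ if $K\to\infty$ and $K=o(N)$.

### C. Structure of the Converse

We identify each gain with a point of $\mathbb R^2$ and then complexify.

A *system* consists of a set $S$ of $n$ columns, a set of $m$ rows, and an affine map $U_r:(\mathbb C^2)^S\to\mathbb C^2$ for each row $r$. Its linear part is $\dot U_r$. Rows and columns are called *sites*, and we put $U_k(X)=\dot U_k(X)=X_k$ for a column $k$. The system $(A,S)$ has
$$U_r(X)=\sum_{k\in S}[a_{rk}]X_k,$$
where $[a]$ is the real $2\times2$ matrix of multiplication by $a$.

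The random vector $X$ has independent blocks $X_k=G_k+Z_k$, where $G_k\sim\mathcal N(0,I_2)$ and $Z_k\sim\mathcal{CN}(0,I_2)$ are independent. We write $\mu$ for this law, and for its density, on any set of columns. For a set $P$ of rows, define
$$E_X^P=\{V:\det(U_r(X),\dot U_r(V))=0\text{ for all }r\notin P\},\qquad E_X=E_X^\emptyset .$$
The system is *regular* if $\dim E_X=2n-m$ almost everywhere. Its *defect* is $\mathcal D=\sum_k\mathbb E\,\theta_k(X)$, where
$$\theta_k(X)=\max\{\operatorname{dist}(V_k,\mathbb CX_k)^2:V\in E_X,\ |V|\le1\}.$$

**Proposition 1.** *For every $\eta>0$ there is a $\delta>0$ such that, if $(A,S)$ is regular and some decoder has mean squared error at most $\delta n$ given $S$, then $\mathcal D\le\eta n$.*

*Proof.* See Appendix A. ∎

Let $C$ be a nonempty set of columns. A *lift* for $(P,C)$ at $X$ is a linear map $L:(\mathbb C^2)^C\to E_X^P$ with $(L\xi)_C=\xi$. A lift of bounded operator norm means that the rows outside $P$ leave the columns in $C$ free.

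We call $(P,C)$ *$\Lambda$-liftable* if, with probability at least $1/\Lambda$, it has a lift of norm at most $\Lambda$ at $Y$, where $Y$ has law $\mu$ on $S\setminus C$ and $Y_C=0$. It is a *$\Lambda$-module* if, in addition, $|P|=2|C|-1$ and $|C|\le\Lambda$. The simplest example is a column that appears in a single row, together with that row.

Rescaling a row changes none of these notions, so we normalize $\mathbb E|U_i(X)|^2=4$ for all sites. Let $\Pi(X)$ be the orthogonal projector onto $\{(\dot U_i(V))_i:V\in E_X\}$. It has $2\times2$ blocks $\Pi_{ij}$. Put
$$B_{ij}=\big(\mathbb E\|\Pi_{ij}\|_F^2\big)^{1/2}.$$
The matrix $B$ is symmetric, and $\sum_jB_{ij}^2\le2$.

**Proposition 2.** *For all $\varepsilon>0$ and $n_0$ there are $\delta>0$ and $\Lambda$ with the following property. Consider a regular system with $\mathcal D\le\delta n$ that either has the form $(A,S)$ or has $n\le n_0$. It contains at least $2n-m-\varepsilon n$ pairwise disjoint $\Lambda$-modules. Each of them has a site $i$ with $B_{ij}\ge1/\Lambda$ for all its sites $j$.*

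*Proof.* See Appendix C. ∎

**Proposition 3.** *There is a full-measure class of matrices, called generic, with the following properties. Their entries are nonzero, and $(A,S)$ is regular whenever $T\le2|S|-1$. Moreover, for every $\Lambda$ there are $\delta>0$ and $\Lambda'$, depending only on $\Lambda$, such that the following holds. If $(Q,D)$ is $\Lambda$-liftable in $(A,S)$ and*
$$|D|\le\Lambda,\quad |Q|\le2|D|-3,\quad T\le2|S\setminus D|-1,\quad \sum_{k\in D}\mathbb E\theta_k\le\delta,$$
*then $(A,S)$ has a $\Lambda'$-module $(P,C)$ with $P\subseteq Q$, $C\subseteq D$ and $|C|\le|D|/3$.*

*Proof.* See Appendix D. ∎

## VI. Conclusions

For sparse Bernoulli–Gaussian channels, nonadaptive recovery of the path magnitudes costs two phaseless measurements per path. Fewer suffice when a positive fraction of the beams is active. Our proof gives no explicit value for the error floor. It does not treat the weaker task of finding only the strongest path, and we do not know whether the rate in Theorem 2(b) is optimal.

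## Appendix A: Proof of Proposition 1

The level sets of the measurement map may be highly curved. We first replace their tangent projector by a smooth matrix field.

**Lemma 1.** *Let $J(x)$ be a real $m\times\ell$ matrix whose entries are linear in $x\in\mathbb R^\ell$. Let $0<\alpha<1$ and $\sigma^2=\alpha/(1-\alpha)^2$. There is a smooth real symmetric field $0\preceq\Theta(x)\preceq I$ with $J(x)\Theta(x)=0$ and*
$$\|\nabla\Theta\|_F^2\le4\sigma^2\ell,\qquad \mathbb E\operatorname{tr}\Theta(G)\ge\ell-m/\alpha,\qquad G\sim\mathcal N(0,I_\ell).$$

*Proof.* Let $\mathcal F$ be the Fock space of entire functions on $\mathbb C^\ell$ that are square integrable for the standard complex Gaussian law [14]. For real $w$, the function $k_w(z)=e^{w\cdot z-|w|^2/2}$ has norm one and satisfies $\langle f,k_w\rangle=f(w)e^{-|w|^2/2}$. The functions $\partial k_w/\partial w_c=(z_c-w_c)k_w$ are orthonormal.

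Let $\mathbf P$ be the projector onto $\{f\in\mathcal F^\ell:J(z)f(z)\equiv0\}$, and let $\Theta$ be its Berezin symbol:
$$\Theta_{ab}(x)=\langle\mathbf P k_{\sigma x}e_b,k_{\sigma x}e_a\rangle .$$
It is real by conjugation symmetry. The reproducing property gives $J\Theta=0$, and Bessel's inequality gives the gradient bound.

We have $\mathbb E\operatorname{tr}\Theta=\operatorname{tr}(\mathbf P(\mathcal K\otimes I))$, where $\mathcal Kf=\mathbb E\langle f,k_{\sigma G}\rangle k_{\sigma G}$. For a polynomial $p$, completing the square with $\sigma^{-2}+2-\alpha=1/\alpha$ gives
$$\mathcal K\big(p\,e^{\alpha z\cdot z/2}\big)=(1-\alpha)^\ell e^{\alpha z\cdot z/2}\,\mathbb E\,p(\alpha z+\sqrt\alpha\,G).$$
Let $Q_j$ project onto $\{p\,e^{\alpha z\cdot z/2}:\deg p\le j\}$, a space of dimension $D_j=\binom{\ell+j}{\ell}$. The positive operator $\mathcal K$ preserves these spaces and acts as $(1-\alpha)^\ell\alpha^j$ on the range of $Q_j-Q_{j-1}$. Hence
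$$\mathcal K\succeq(1-\alpha)^{\ell+1}\sum_j\alpha^jQ_j .$$
On the range of $Q_j\otimes I$, the condition $Jf\equiv0$ consists of at most $mD_{j+1}$ linear equations. So $\operatorname{tr}(\mathbf P(Q_j\otimes I))\ge\ell D_j-mD_{j+1}$. The trace bound follows from $\sum_j\alpha^jD_j=(1-\alpha)^{-\ell-1}$. ∎

*Real points.* Write the gains as $G/\sqrt2$ with $G\in\mathbb R^{2n}$, and let $J$ be the Jacobian of $(|U_r(G)|^2)_r$. Let $\mathbf n_k$ be the radial unit vector in the $k$th plane. Rotating every plane by $90^\circ$ maps $\ker J(G)$ onto the real vectors of $E_G$. Hence $\theta_k(G)$ is the squared norm of the projection of $\mathbf n_k$ onto $\ker J(G)$.

We integrate by parts as in the van Trees inequality [15]. By $L^2$ approximation we may take the decoder smooth and compactly supported as a function of $(y_r^2)_r$, with errors $\Delta_k=|G_k|-\sqrt2\hat z_k$ satisfying $\mathbb E\sum_k\Delta_k^2\le3\delta n$. Put
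$$c_k=\frac{|G_k|}{\sqrt{1+|G_k|^2}},\qquad f=\sum_k\Delta_kc_k\mathbf n_k .$$
Since $\Theta\nabla\hat z_k=0$,
$$\operatorname{tr}(\Theta\nabla f)\ge\sum_kc_k\mathbf n_k^{\mathsf T}\Theta\mathbf n_k-2\sum_k|\Delta_k| .$$
For a vector field $v$, the Gaussian divergence satisfies $\mathbb E(G\cdot v-\operatorname{div}v)^2\le\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2$ [16]. Applying this to the rows of $\Theta$ gives $\mathbb E\operatorname{tr}(\Theta\nabla f)=O((1+\sigma)n\sqrt\delta)$.

The projector onto $\ker J$ dominates $\Theta$ and has trace $2n-m$. Also $\mathbb P(c_k\le s)\le s^2$ for $s\le1/2$. Therefore
$$\mathcal D_{\mathbb R}:=\sum_k\mathbb E\theta_k(G)\le(1/\alpha-1)m+s^2n+O\big((1+\sigma)n\sqrt\delta/s\big). \tag{2}$$
Since $m\le2n$, the ratio $\mathcal D_{\mathbb R}/n$ tends to zero with $\delta$, uniformly in the system.

*Complex points.* Let $\nu(X)$ and $\tau(X)$ be the matrices whose rows are the functionals $V\mapsto\det(U_r(X),U_r(V))$ and $V\mapsto\det(X_k,V_k)$. Let $\Gamma$ be the Gram matrix of the rows of $\tau$ restricted to $E_X$. Set
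$$\psi_t=\log\det(\nu\nu^*)+\log\det(I+t^2\Gamma).$$
By the Schur complement and Cauchy–Binet formulas, $\psi_t=\log|q_t|^2$, where $q_t$ is the vector of maximal minors of $\left(\begin{smallmatrix}\nu&0\\t\tau&I\end{smallmatrix}\right)$. It is a polynomial of degree at most $3n$.

Subharmonicity on the lines $G+\zeta Z$ gives $\mathbb E\psi_0(X)\ge\mathbb E\psi_0(G)$. For a bound in the other direction, let $G'$ be an independent copy of $G$ and consider the vector polynomial
$$p(\zeta)=\zeta^{3n}q_t\Big(\tfrac{\zeta+\zeta^{-1}}2G+\tfrac{\zeta-\zeta^{-1}}{2\mathrm i}G'\Big).$$
The argument of $q_t$ has the law of $G$ when $|\zeta|=1$, and the law of $X$ at $\zeta_0=\sqrt{3/2}-\sqrt{1/2}$. Jensen's formula, applied to the component of $p$ along $p(\zeta_0)$, bounds $\log|p(\zeta_0)|$ by the circle mean of $\log|p|$ plus $6n\log2$. Thus $\mathbb E\psi_t(X)\le\mathbb E\psi_t(G)+O(n)$.

Put $\hat\Gamma_{kl}=\Gamma_{kl}/(|X_k||X_l|)$, so that $0\preceq\hat\Gamma\preceq I$ and $\operatorname{tr}\hat\Gamma=\sum_k\theta_k$. Expanding in principal minors shows that replacing $\Gamma$ by $\hat\Gamma$ changes $\log\det(I+t^2\Gamma)$ by at most $2\sum_k|\log|X_k||$. By concavity of the logarithm,
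$$\mathcal D\log(1+t^2)\le\mathbb E\log\det(I+t^2\hat\Gamma(X))\le t^2\mathcal D_{\mathbb R}+O(n).$$
Choose $t$ large and then $\delta$ small. ∎

## Appendix B: Auxiliary Lemmas

The normalization gives $\|\dot U_i\|_F^2\le4$. It also gives $\mathbb P(|U_i|\le s)=O(s)$, because some real coordinate of $U_i$ is Gaussian with second moment at least one. Define
$$\|V\|_*^2=\sum_i|\dot U_i(V)|^2\ge|V|^2,\qquad \rho_i(V)=\frac{\langle\dot U_i(V),U_i(X)\rangle}{|U_i(X)|^2}.$$
If $V\in E_X^P$ and $r\notin P$, then $\dot U_r(V)=\rho_r(V)U_r(X)$. Let $\|\rho_i\|$ be the norm of $\rho_i$ on $(E_X,\|\cdot\|_*)$. Then
$$\|\rho_i\|\le\frac1{|U_i|},\qquad|\langle\rho_i,\rho_j\rangle|\le\frac{\|\Pi_{ij}\|_F}{|U_i||U_j|}. \tag{3}$$

For a set $P$ of rows, let $\Phi(X)$ be the tuple of lines $\mathbb CU_r(X)$, $r\notin P$, and put $\varpi(X)=\prod_{r\notin P}|U_r(X)|^2$. The space $E_X^P$ depends only on $\Phi(X)$. Up to null sets, the fibers of $\Phi$ are affine spaces parallel to it. For $w\in E_X^P$ define
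$$F_X(w)=\exp\big(-\tfrac23\langle w,X\rangle+\tfrac13w\cdot X+\tfrac16w\cdot w\big)\prod_{r\notin P}(1+\rho_r(w)).$$
This function is entire, and $F_X(0)=1$. Since $\mu(X)\propto\exp(-\frac23|X|^2+\frac13\operatorname{Re}X\cdot X)$,
$$\frac{\varpi(X+w)\mu(X+w)}{\varpi(X)\mu(X)}=|F_X(w)|^2e^{-2|w|^2/3}. \tag{4}$$

**Lemma 2.** *In a regular system, the following hold.*

*(a) If $w\in E_X^P$ is a function of $\Phi(X)$, then $X\mapsto X+w$ preserves the measure $dX/\varpi(X)$. In particular, for $h\ge0$,*
$$\mathbb E\big[h(X+w)|F_X(w)|^2e^{-2|w|^2/3}\big]=\mathbb Eh(X).$$

*(b) Restrict to values of $\Phi$ at which the constraints defining $E^P$ are independent and $(P,C)$ has a lift $L$, chosen as a function of $\Phi$. Then $X=Y+L\xi$, with $Y_C=0$, is a change of variables that preserves $\Phi$, and $dX/\varpi(X)=dY\,d\xi/\varpi(Y)$.*

*Proof.* Let $M(\varphi)$ be the matrix of the constraints at $\Phi=\varphi$, with each $U_r(X)$ replaced by a unit vector on its line. For the Fubini–Study metric, the Jacobian of $\Phi$ is $\det(MM^*)/\varpi$. The coarea formula gives
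$$\frac{dX}{\varpi(X)}=\frac{d\mathcal H(X)\,d\varphi}{\det(MM^*)}, \tag{5}$$
where $\mathcal H$ is Lebesgue measure on the fiber. This proves (a).

For (b), split $M=(M_1,M_2)$ according to $S\setminus C$ and $C$. The assumptions say that $M_1$ has full row rank. The minimal lift is $L\xi=(-M_1^+M_2\xi,\xi)$, and its range is orthogonal to $\ker M_1$. Hence $d\mathcal H(X)=\det(L^*L)\,d\mathcal H(Y)\,d\xi$, while $\det(MM^*)=\det(M_1M_1^*)\det(L^*L)$. Apply (5) to both $X$ and $Y$. Other lifts differ by translations within fibers. ∎

**Lemma 3.** *(a) In a regular system,*
$$\sum_{i,j}\mathbb E\Big[\|\Pi_{ij}\|_F^2\log^+\frac{\|\Pi_{ij}\|_F}{B_{ij}}\Big]=O(n).$$

*(b) Suppose $A$ has no zero entry. Let $B^S$ be the matrix $B$ of $(A,S)$, extended by zero to all $N$ columns, with $B^\emptyset=0$. Then*
$$\sum_{j\in S}\|B^S-B^{S\setminus j}\|_F^2=O(|S|+T).$$

*Proof.* The range of $\Pi$ is the kernel of a matrix $M(X)$ with $2m$ constant rows and $m$ rows affine in $X$. For $\epsilon>0$ put
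$$W=(MM^*+\epsilon I)^{-1},\qquad\Pi_\epsilon=I-M^*WM,\qquad\psi=-\log\det W.$$
Then $\Pi_\epsilon\to\Pi$ boundedly as $\epsilon\to0$. For a scalar coordinate $a$, with $M_a=\partial_aM$,
$$\partial_a\Pi_\epsilon=-M^*WM_a\Pi_\epsilon,\qquad\partial_a\bar\partial_a\psi=\operatorname{tr}(M_a^*WM_a\Pi_\epsilon)\ge\|\partial_a\Pi_\epsilon\|_F^2 .$$
Integration by parts in $Z$ gives
$$\sum_a\mathbb E\,\partial_a\bar\partial_a\psi=\mathbb E\sum_aZ_a\partial_a\psi\le m. \tag{6}$$
The inequality holds because the circle mean of $\psi(G+\zeta Z)$ is convex in $\log|\zeta|$ with slope at most $2m$.

The Gaussian logarithmic Sobolev inequality [17] states that $\mathbb E[f^2\log(f^2/\mathbb Ef^2)]\le3\,\mathbb E|\nabla f|^2$ under $\mu$. Apply it to each $f=\|(\Pi_\epsilon)_{ij}\|_F$, sum, and use (6). The negative parts contribute at most $\sum_{i,j}B_{ij}^2/e\le2n$ in the limit. This proves (a).

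For (b), fix all blocks except $X_j=\zeta\xi$, and let $\tilde M(\zeta)=(M,\sqrt\epsilon I)$. By the matrix Fejér–Riesz theorem [18], the positive definite trigonometric polynomial $\tilde M\tilde M^*$ equals $\Omega\Omega^*$ on the unit circle, for a matrix polynomial $\Omega$ invertible on the closed disc. So $\Psi=\Omega^{-1}\tilde M=\sum_s\Psi_s\zeta^s$ has orthonormal rows on the circle.

The matrix $\Pi_\epsilon$ is a corner of the projector $\tilde\Pi$ onto $\ker\Psi$. On the circle,
$$\|\tilde\Pi(\zeta)-\tilde\Pi(0)\|_F^2=2\|\Psi(\zeta)\tilde\Pi(0)\|_F^2\le2\|\Psi(\zeta)-\Psi(0)\|_F^2 .$$
The mean of the right side is at most $2\sum_ss\|\Psi_s\|_F^2$. This equals twice the mean of $\zeta\partial_\zeta\log\det(\Psi\Psi^*)$, which is twice the mean of $\zeta\partial_\zeta\psi$.

Average over $\xi$ with law $\gamma=\mathcal{CN}(0,I_2)$ and integrate by parts. Writing $\Delta_j$ for the sum of $\partial_a\bar\partial_a$ over block $j$, we obtain
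$$\mathbb E_\gamma\|\Pi_\epsilon-\Pi_\epsilon|_{X_j=0}\|_F^2\le2\,\mathbb E_\gamma\Delta_j\psi .$$
The Gaussian Poincaré inequality bounds the variance of $\Pi_\epsilon$ in block $j$ under $\mu$ by $O(\mathbb E_\mu\Delta_j\psi)$. Since $d\gamma/d\mu$ is bounded, the triangle inequality gives the last display under $\mu$, with a larger constant. By (6),
$$\sum_j\mathbb E\|\Pi-\Pi|_{X_j=0}\|_F^2=O(m).$$

Two further changes turn $\Pi|_{X_j=0}$ into the projector of $(A,S\setminus j)$. Imposing $V_j=0$ costs at most $2$ in squared norm. Renormalizing the rows involves the factors $\sqrt{1-p_{rj}}$, where $p_{rj}=|a_{rj}|^2/\sum_{k\in S}|a_{rk}|^2$. An invertible map $\Sigma$ changes the projector of a subspace by at most $2\|I-\Sigma\|_F^2$ in squared norm, so this costs $O(\sum_rp_{rj})$. Sum over $j$ and use the triangle inequality in $L^2$. The case $|S|=1$ is trivial. ∎

**Lemma 4.** *Give columns weight $\omega_i=2$ and rows weight $\omega_i=-1$. In a regular system, for $t\ge16$,*
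$$\mathbb E\sum_i\omega_i\log(1+t^2\|\rho_i\|^2)\ge(2n-m)\log t^2-O(n\log\log t)-2t^2\mathcal D .$$

*Proof.* Take $P=\emptyset$ and $d=2n-m$. Let $V$ be standard complex Gaussian on $(E_X,\|\cdot\|_*)$, and put $X'=X+tV$. The form $\|\cdot\|_*^2$ has trace $O(n)$, so the density of $X'$ on the fiber, given $X$, is at most $e^{O(n)}t^{-2d}$.

Let $q$ be any probability density on $(\mathbb C^2)^S$. Compare the law of $(X,X')$ with the law in which $X'\sim q$ and $X$ is standard Gaussian on the fiber of $X'$, centered at the point nearest the origin. Relative entropy is nonnegative, so (5) gives
$$d\log t^2+\mathbb E\sum_r\log|1+t\rho_r(V)|^2\le-\mathbb E\log q(X')+O(n).$$
By Jensen's formula, the $r$th summand has conditional mean at least $\log(1+t^2\|\rho_r\|^2)-O(1)$.

Take $q$ to be the product over columns of the uniform mixture of $\mathcal{CN}(0,2^sI_2)$, $0\le s\le\lceil\log_2(1+2t^2)\rceil$. Given $X$, we have $\mathbb E|X_k'|^2=|X_k|^2+t^2\operatorname{tr}\Pi_{kk}$. Keeping the mixture component with $2^s$ closest to $1+t^2\operatorname{tr}\Pi_{kk}$ gives
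$$-\mathbb E\log q(X')\le2\,\mathbb E\sum_k\log(1+t^2\operatorname{tr}\Pi_{kk})+O(n\log\log t).$$
Finally, $\operatorname{tr}\Pi_{kk}\le|X_k|^2\|\rho_k\|^2+\theta_k$. So each logarithm on the right is at most $\log(1+t^2\|\rho_k\|^2)+\log(1+|X_k|^2)+t^2\theta_k$. ∎

## Appendix C: Proof of Proposition 2

It suffices to prove the count with $O(\varepsilon n)$ in place of $\varepsilon n$, with an absolute implied constant. Put
$$h(s)=\min\Big\{1,\frac{\log(1+t^2s^2)}{\log t^2}\Big\},$$
a $t$-Lipschitz function. By Lemma 4 and (3), for $t$ large and $\delta$ small,
$$\mathbb E\sum_i\omega_ih(\|\rho_i\|)\ge2n-m-\varepsilon n. \tag{7}$$

Choose $\eta<1$ with $h(\eta)\le\varepsilon$ and $\mathbb P(|U_i|\notin[\eta,1/\eta])\le\varepsilon$. Call $i$ a *center* if $\|\rho_i\|\ge\eta$ and $|U_i|\in[\eta,1/\eta]$. The other sites contribute $O(\varepsilon n)$ in absolute value to (7). We now discard centers in several steps, losing $O(\varepsilon n)$ of them in expectation each time.

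*Step 1: deterministic neighborhoods.* For a center $i$, let $V^i\in E_X$ be the vector of least norm with $\rho_i(V^i)=1$. Put $I_i=\{j:|\rho_j(V^i)|\ge1/4\}$. By (3), $j\in I_i$ implies $\|\Pi_{ij}\|_F\ge\eta^3|U_j|/4$. Hence $j$ belongs to at most $32/(\eta^6|U_j|^2)$ of these sets.

Discard $i$ if some $j\in I_i$ has $|U_j|\notin[\eta_1,1/\eta_1]$, for a small $\eta_1$. For $(A,S)$ the loss is small because every $U_j$ has law $\mu$ and $\mathbb E|U_j|^{-2}<\infty$. For $n\le n_0$ it is small by a union bound.

Let $\mathcal N_i=\{j:B_{ij}\ge\eta_2\}$, a deterministic set of at most $2/\eta_2^2$ sites. By Lemma 3(a), for small $\eta_2$ we may discard $i$ unless $I_i\subseteq\mathcal N_i$. There are at most $n_1n$ triples $(i,P,C)$ with $P\cup C\subseteq\mathcal N_i$, where $n_1$ depends only on $\eta_2$. Put $\beta=\varepsilon/n_1$.

*Step 2: bounds on $F_X$.* Fix $i$ and a row set $P\subseteq\mathcal N_i$. Let $\mathcal W$ be the orthogonal complement, in $(E_X^P,\|\cdot\|_*)$, of
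$$\{V\in E_X^P:\dot U_j(V)=0\text{ for all }j\in\mathcal N_i\}.$$
The space $\mathcal W$ is a function of $\Phi$ and has dimension at most $2|\mathcal N_i|$. The displayed space lies in $E_X$. So $\mathcal W$ contains the Riesz representers in $E_X$ of all $\rho_j$ with $j\in\mathcal N_i$.

Integrate Lemma 2(a), with $h=1$, over the ball of radius $9/\eta$ in $\mathcal W$. Markov's inequality and the submean property give a constant $M_1$ such that, with probability at least $1-\beta$,
$$|F_X(w)|\le M_1\quad\text{for all }w\in\mathcal W\text{ with }\|w\|_*\le8/\eta. \tag{8}$$
Discard $i$ if (8) fails for some $P$. Since $F_X(0)=1$, (8) gives a zero-free ball of some fixed radius $c_0<1$. Thus $|\rho_r(w)|\le\|w\|_*/c_0$ on $\mathcal W$ for all $r\notin P$.

*Step 3: classes.* Steps 4 and 5 specify a function $0<a(b)\le\min\{b/3,\varepsilon/t\}$ that depends only on the constants chosen so far. Put $b_0=\eta/2$ and $b_{l+1}=a(b_l)$.

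A site $j$ with $\|\rho_j-\rho_i\|\le\eta/2$ lies in $I_i$. So there are at most $6n/\eta_2^2$ such pairs with $i$ a remaining center. For some bounded $l$, the expected number of these pairs with distance in $(a,b]:=(b_{l+1},b_l]$ is at most $\varepsilon n$. Discard their centers.

The *class* of a remaining center $i$ is $\{j:\|\rho_j-\rho_i\|\le a\}$. Write $P$ for its rows and $C$ for its columns. Any two classes are equal or disjoint, since $3a\le b$.

For $\delta$ small we may also discard $i$ if some column $k\in\mathcal N_i$ has $\theta_k>a^2$. Then, with $M_2$ depending only on $\eta_1$ and $\eta_2$,
$$|V_C-\rho_i(V)X_C|\le M_2a\|V\|_*\qquad(V\in E_X). \tag{9}$$
Steps 4 to 6 concern classes with $C\ne\emptyset$.

*Step 4: moving a class to zero.* For each row $r\in I_i\setminus P$, the functional $\rho_r-\rho_i$ has norm greater than $b$ on $\mathcal W\cap E_X$. There are boundedly many such rows. Choose a vector near $V^i$ outside thin slabs around their kernels, and rescale it. This gives $V\in\mathcal W\cap E_X$ with
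$$\rho_i(V)=1,\qquad\|V-V^i\|_*\le c_0/4,\qquad|\rho_r(V)-1|\ge b'\quad(r\in I_i\setminus P),$$
where $b'>0$ depends on $b$ but not on $a$. Rows outside $I_i$ have $|\rho_r(V)|\le1/2$, and $\|V\|_*\le2/\eta$.

The function $\zeta\mapsto F_X(-\zeta V)$ is bounded by $M_1$ on $|\zeta|\le4$ and equals $1$ at $0$. It has no zero in a disc about $1$ whose radius depends only on $b'$. By the theorems of Montel and Hurwitz, its value at $1$ is bounded away from zero. With (8), this gives $c=c(b)\in(0,1)$ such that
$$|F_X(w)|\ge c\quad\text{for all }w\in\mathcal W\text{ with }\|w+V\|_*\le c. \tag{10}$$

*Step 5: a bounded lift.* Fix $(i,P,C)$, and let $\mathcal A$ be the event that $i$ remains and has class $(P,C)$. Let $s$ be the $(2|C|)$th singular value of the contraction $w\mapsto w_C$ on $\mathcal W$, with $s=0$ if this map is not onto.

Let $u\le c$ and suppose $2M_2a/\eta\le u$. On $\mathcal A\cap\{s\le u\}$, by (9), the vectors $w$ in the ball of (10) with $|(X+w)_C|\le3u$ have volume at least a constant times $u^{4|C|-2}$. Indeed, only $2|C|-1$ complex singular directions need to be restricted.

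On the other hand, $\mathbb P(|X_C|\le3u)\le\text{const}\cdot u^{4|C|}$. Apply Lemma 2(a) with $h=\mathbf 1\{|X_C|\le3u\}$ and integrate over the ball in (8). This gives
$$\mathbb P(\mathcal A,\ s\le u)\le M_3(b)\,u^2 .$$
Choose $u=u(b)$ so that the right side is at most $\beta$, and then choose $a(b)$ so that $2M_2a/\eta\le cu/2$. Discard $i$ if $s\le u$.

The pseudoinverse of $w\mapsto w_C$ is now a lift $L$, a function of $\Phi$, with $\|L\xi\|_*\le|\xi|/u$. Its range meets $E_X$ in dimension at least $2|C|-|P|$. If this dimension were at least two, the intersection would contain a unit vector $V'$ with $\rho_i(V')=0$. Then (9) would give $u\le|V'_C|\le M_2a<u$. Hence
$$2|C|-|P|\le1. \tag{11}$$

*Step 6: liftability.* Let $\mathcal A'$ be the event that $i$ still remains with class $(P,C)$. The vector $V''=V+L(X_C-V_C)$ is within $c/2$ of $V$ and satisfies $V''_C=X_C$.

Let $\mathcal W_0=\{w\in\mathcal W:w_C=0\}$, a function of $\Phi$. For $w_0\in\mathcal W_0$ put $Y=X-LX_C+w_0$ and $\xi=X_C$. On $\mathcal A'$, the vector $\xi$ is bounded. Moreover, (10) applies to $w=Y-X$ whenever $w_0$ is within $c/2$ of the bounded vector $LX_C-V''\in\mathcal W_0$.

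Integrate the ratio (4) over $\mathcal A'$ and over these $w_0$. By (10), the result is at least a positive constant times $\mathbb P(\mathcal A')$. By the changes of variables in Lemma 2, it is at most a constant times the $\mu$-probability that $(P,C)$ has a lift of norm at most $1/u$ at $Y$.

Discard $i$ if its triple has $\mathbb P(\mathcal A')<\beta$. All remaining classes with $C\neq\emptyset$ are then $\Lambda$-liftable for a fixed $\Lambda\ge2/\eta_2^2$.

*Conclusion.* Choose one remaining center $i$ in each class. Within a class, $h(\|\rho_j\|)$ differs from $h(\|\rho_i\|)$ by at most $ta\le\varepsilon$. So (7) gives
$$\mathbb E\sum_{\text{classes}}(2|C|-|P|)\,h(\|\rho_i\|)\ge2n-m-O(\varepsilon n).$$
By (11), each positive term is at most one and comes from a $\Lambda$-module contained in $\mathcal N_i$. Fix an $X$ for which the sum is at least its mean. ∎

## Appendix D: Proof of Proposition 3

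Suppose $T\le2|S\setminus D|-1$ and $|Q|\le2|D|-1$. Let $L$ be the minimal lift for $(Q,D)$ at $Y$. The *local system at $Y$* has columns $D$, rows $Q$, and maps $\xi\mapsto U_r(Y+L\xi)$. We call $A$ generic if its entries are nonzero, all systems $(A,S)$ with $T\le2|S|-1$ are regular, and all these local systems are regular for almost every $Y$.

Each regularity condition is the nonvanishing of a Gram determinant that is rational in the real and imaginary parts of $(A,Y,\xi)$. So one example suffices to show that it holds almost everywhere. The $2n-1$ rows $x_1$, $x_1+x_k$, $x_1+\mathrm ix_k$ ($2\le k\le n$) give independent constraints at $x=e_1$. For a local system, take a block diagonal matrix with rows of this kind on $D$ for $Q$, and on $S\setminus D$ for the other rows. Thus almost every $A$ is generic.

**Lemma 5.** *For all $\Lambda$ and $\eta>0$ there is an $\eta'>0$ such that the following holds for generic $A$. Suppose $|D|\le\Lambda$ and $T\le2|S\setminus D|-1$, and let $Q$ be any set of rows. If $0\le h\le1$ and $\mathbb Eh(X)\le\eta'$, then*
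$$\mathbb E\big[\mathbf 1\{\|L\|\le\Lambda\}\,h(Y+L\xi)\big]\le\eta,$$
*where $Y$ and $\xi$ are independent with law $\mu$.*

*Proof.* Since $|D|$ is bounded, absolute continuity lets us give $\xi$ the standard complex Gaussian law $\gamma$ instead. Put
$$v(Y,\xi)=\frac{\mu(0)^{|D|}}{\gamma(\xi)}|F_Y(L\xi)|^2e^{-2|L\xi|^2/3},$$
where $\mu(0)$ is the density of one block at the origin. By Lemma 2(b) and (4), $\mathbb E[v\,h(Y+L\xi)]\le\mathbb Eh(X)$ and $\mathbb Ev\le1$.

Subharmonicity gives $\mathbb E_\xi\log|F_Y(L\xi)|\ge0$. So on $\{\|L\|\le\Lambda\}$, the quantity $\mathbb E_\xi\log v$ is bounded below in terms of $\Lambda$. Since $\log^+v\le v$, the integral of $\log^-v$ over this event is at most some $M(\Lambda)$. Splitting at $v=e^{-s}$ bounds the expectation in the lemma by $e^s\eta'+M(\Lambda)/s$. ∎

We now prove the proposition. The lift $L$ maps the space $E_\xi$ of the local system into $E_{Y+L\xi}$. Hence the local defect is at most
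$$\|L\|^2\,\mathbb E_\xi\sum_{k\in D}\theta_k(Y+L\xi).$$
By Lemma 5 and Markov's inequality, if $\delta$ is small, then with probability at least $1/(2\Lambda)$ both $\|L\|\le\Lambda$ and this defect is as small as we wish.

For such $Y$, apply Proposition 2 with $n_0=\Lambda$ and $\varepsilon=1/(2\Lambda)$. Since $2|D|-|Q|\ge3$, the local system has three disjoint $\Lambda_1$-modules. One of them, $(P,C)$, has $|C|\le|D|/3$. There are boundedly many choices, so one fixed pair $(P,C)$ occurs with probability bounded below.

Let $L'$ be a local lift for $(P,C)$ at a point $\xi$ with $\xi_C=0$. Then $LL'$ is a lift for $(P,C)$ in $(A,S)$ at $Y+L\xi$. So, with probability bounded below, there is a lift of norm at most $\Lambda\Lambda_1$ at this point.

The restriction of $L$ to $\xi_C=0$ is the minimal lift for $(Q,D\setminus C)$ in $(A,S\setminus C)$. Apply Lemma 5 to that system, with $h$ the indicator that a lift for $(P,C)$ of norm at most $\Lambda\Lambda_1$ exists. It shows that $\mathbb Eh$ is bounded below. Thus $(P,C)$ is a $\Lambda'$-module. ∎

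## Appendix E: Proof of Theorem 1

If the theorem fails, there is a sequence of instances with $K\ge1$, $\kappa\to0$, $T\le(2-\varepsilon)K$ and $\mathrm{NMSE}\to0$. We pass to subsequences freely. Adding rows, assume $T=\lfloor(2-\varepsilon)K\rfloor$. The decoders may be taken bounded and continuous. The NMSE is then continuous in $A$, so we may assume that $A$ is generic.

Suppose first that $K$ stays bounded. Then $|S|=T+1$ has probability bounded below. For such $S$, the space $\ker J$ of Appendix A has dimension $|S|+1$, while there are only $|S|$ tangential directions. So $\mathcal D_{\mathbb R}\ge1$, contradicting (2).

Hence $K\to\infty$. Since $|S|/K\to1$, Proposition 1 gives $\mathbb E_S\mathcal D=o(K)$. By Proposition 2, for a fixed $\Lambda$ and with probability tending to one, $(A,S)$ has a family $\mathcal G(S)$ of at least $\varepsilon K/2$ disjoint $\Lambda$-modules with the stated bound on $B$. Otherwise put $\mathcal G(S)=\emptyset$.

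*Step 1: freezing most of the support.* Call a set of sites a *star* of $S$ if it contains a site $i$ with $B^S_{ij}\ge1/(2\Lambda)$ for all its members $j$. Since $\sum_j(B^S_{ij})^2\le2$, stars have bounded size, and each site lies in at most $M_0=M_0(\Lambda)$ stars.

Let $\mathcal J$ contain each of the $N$ columns independently with a small constant probability $p\le\varepsilon/8$. Put $S_0=S\setminus\mathcal J$ and $H=S\cap\mathcal J$. Let $S'$ be obtained from $S$ by resampling the columns in $\mathcal J$.

The Efron–Stein inequality [19] bounds the variance of a function of independent variables by the sum of its expected one-variable variances. With Lemma 3(b), it gives
$$\mathbb E\|B^S-B^{S'}\|_F^2\le2p\,\mathbb E\sum_{j\in S}\|B^S-B^{S\setminus j}\|_F^2=O(pK).$$
So, on average, only $O(\Lambda^2pK)$ members of $\mathcal G(S)$ fail to be stars of $S'$.

For $C\subseteq\mathcal J$, let $q(P,C)$ be the probability over $H$, given $(\mathcal J,S_0)$, that $P\cup C$ is a star of $S_0\cup H\cup C$. Call $(P,C)$ a *candidate* if $q(P,C)\ge1/2$. The set $\mathcal J\setminus C$ has the same law given $C\subseteq\mathcal J$ as given $C\cap\mathcal J=\emptyset$. Therefore
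$$\mathbb E\sum_{(P,C)\in\mathcal G(S)}p^{-|C|}\mathbf 1\{C\subseteq\mathcal J\}\,(1-q(P,C))\le(1-p)^{-\Lambda}O(\Lambda^2pK).$$
Without the factor $1-q$, the left side equals $\mathbb E|\mathcal G(S)|$. For small $p$, the expected number of candidates in $\mathcal G(S)$ is therefore at least $p^\Lambda\varepsilon K/4$.

This number never exceeds $T\le2K$. By Markov's inequality we may fix $(\mathcal J,S_0)$ such that, with expectations now over $H$ only,

- $\mathcal G(S)$ contains $\Omega(K)$ candidates on average;
- $\mathbb E\mathcal D=o(K)$;
- $T\le2|S_0|-1$.

The family of candidates is now deterministic.

*Step 2: a locally bounded graph.* For every site $i$ and every $D\subseteq\mathcal J$,
$$\sum_{\text{candidates }(P,C)\ni i}\kappa^{|C\setminus D|}\le2^{|D|+1}M_0. \tag{12}$$
Indeed, the terms with $C\cap D=D'$ sum to at most twice the expected number of stars of $S_0\cup H\cup D'$ that contain $i$.

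Join two sites if they lie in a common candidate $(P,C)$ with $C\subseteq H$. Let $\mathcal B_\ell(r)$ be the ball of radius $\ell$ about a row $r$ in this graph. It increases with $H$.

All moments of $|\mathcal B_\ell(r)|$ are bounded uniformly. To see this, bound its $s$th power by a constant times the number of sequences of at most $s\ell$ present candidates, each containing $r$ or meeting an earlier one. Then sum over one candidate at a time using (12).

Consequently, for any random set $\mathcal A$ of sites and any $M\ge1$,
$$\mathbb E\,\#\{r:\mathcal B_\ell(r)\cap\mathcal A\ne\emptyset\}\le M\,\mathbb E|\mathcal A|+O_\ell(K/M). \tag{13}$$
The last term accounts for the rows with $|\mathcal B_{2\ell}(r)|>M$. Each site is within distance $\ell$ of at most $M$ of the other rows.

*Step 3: collisions.* Say that a size $c\ge1$ *occurs* if, for some constants $\Lambda,\ell$ and along some subsequence, $\Omega(K)$ rows $r$ on average belong to a $\Lambda$-module $(P,C)$ with $|C|=c$ and $P\cup C\subseteq\mathcal B_\ell(r)$. By Step 1, some size occurs. Let $c$ be the least one.

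Put $\lambda=\kappa/(1-\kappa)$. For every nonnegative function $g$,
$$\mathbb E\sum_{C\subseteq H}g(H\setminus C,C)=\mathbb E\sum_{C\subseteq\mathcal J\setminus H}\lambda^{|C|}g(H,C). \tag{14}$$
Given $H$ and $Y\sim\mu$ on $S_0\cup H$, let $W_r$ be $\lambda^c$ times the number of pairs $(P,C)$ such that

- $C\subseteq\mathcal J\setminus H$, $|C|=c$, $|P|=2c-1$ and $r\in P$;
- $P\cup C$ lies in the ball $\mathcal B_\ell(r)$ of the configuration $H\cup C$;
- $(P,C)$ has a lift of norm at most $\Lambda$ at $Y$ in $(A,S_0\cup H\cup C)$.

By (14), $\sum_r\mathbb EW_r=\Omega(K)$. Since $T\le2K$, the Cauchy–Schwarz inequality gives $\sum_r\mathbb EW_r^2=\Omega(K)$.

Expand the square over $(P,C)$ and $(P',C')$, put $Q=P\cup P'$ and $D=C\cup C'$, and apply (14) to $D$. Since balls increase with $H$,
$$\sum_r\mathbb E\sum_{Q\cup D\subseteq\mathcal B_\ell(r)}\lambda^{2c-|D|}\,\pi(P,C,P',C')=\Omega(K). \tag{15}$$
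The inner sum runs over two pairs of the above sizes with $r\in P\cap P'$. Here $\pi$ is the probability, over $Y\sim\mu$ on $S\setminus D$, that both lifts exist.

The inner sum has at most $|\mathcal B_\ell(r)|^{6c}$ terms. The terms with $C\cap C'\ne\emptyset$ therefore contribute $O(\lambda K)=o(K)$. This is the essential use of $\kappa\to0$. The terms with $\pi<\beta$ contribute $O(\beta K)$.

Fix a small $\beta>0$. By (15), the moment bounds and the Cauchy–Schwarz inequality, $\Omega(K)$ rows $r$ on average have a term with $C\cap C'=\emptyset$ and $\pi\ge\beta$. For such a term, the direct sum of the two lifts is a lift for $(Q,D)$ of norm at most $2\Lambda$. So $(Q,D)$ is liftable with a fixed constant. Since $r\in P\cap P'$,
$$|Q|\le4c-3=2|D|-3 .$$

*Step 4: descent.* Since $\mathbb E\mathcal D=o(K)$, only $o(K)$ columns on average have $\mathbb E_X\theta_k$ above any fixed positive constant. By (13), only $o(K)$ rows on average are within distance $\ell$ of them.

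Proposition 3 therefore applies for $\Omega(K)$ rows $r$ on average. For each, it gives a $\Lambda'$-module inside $\mathcal B_\ell(r)$ with at most $2c/3$ columns. If $c=1$, this is already impossible.

Otherwise, (13) shows that these modules contain $\Omega(K)$ distinct rows on average. Each module lies in the ball of radius $2\ell$ about any of its rows. Hence some size smaller than $c$ occurs, a contradiction. ∎

## Appendix F: Proof of Theorem 2

Fix an $s$-sparse vector $x$, and let $A$ have at least $2s+1$ rows. If an $s$-sparse vector $\tilde x$ is not a unimodular multiple of $x$, then $|A\tilde x|=|Ax|$ imposes a nontrivial real polynomial equation on each row. The vectors $\tilde x$ form a set of real dimension at most $2s$. So the matrices admitting such an $\tilde x$ form a semialgebraic set of positive codimension. By Fubini's theorem, for almost every $A$, any $2s+1$ of its rows determine almost every $s$-sparse channel up to a global phase.

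For (a), use the block scheme with $s=\lceil(1+\varepsilon/4)\kappa b\rceil$. It has at most $(2+\varepsilon/2)K+3\lceil N/R\rceil\le T$ rows for large $K$. Since $\kappa b\to\infty$, each block is $s$-sparse, and hence recovered, with probability tending to one. Let the decoder output at most $s$ nonzero magnitudes per block, clipped at $M$. Failed blocks contribute $o(K)$ to the mean squared error. Clipping contributes at most $K\,\mathbb E(|g|-M)_+^2$, where $g\sim\mathcal{CN}(0,1)$. Letting $M$ grow slowly proves (a).

For (b), if $T\ge N$, use an exhaustive sweep. Otherwise use (1). As $\eta\to0$, the pair $(y_r,\arctan(y_r/\eta))$ converges to $(|x_r|,\pi/2)$ if $x_r\ne0$, and to $(0,\arctan|g_r^{\mathsf T}x'|)$ if $x_r=0$.

The hypothesis gives $(1-\kappa)T-2\kappa(N-T)=\Omega(N)$. So we can choose $s=O(K)$ such that, with probability tending to one, $x'$ is $s$-sparse and at least $2s+1$ rows have $x_r=0$. The argument for (a) then gives vanishing NMSE from the limiting observations. For each $N$, approximate this decoder in $L^2$ by a bounded continuous one. By dominated convergence, a sufficiently small $\eta>0$ increases its NMSE by at most $1/N$. ∎
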